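# Pruning and Unbiased Gradient Quantization Can Diverge Together in Federated Least Squares: Generic Instability and an Asymptotically Sharp Bit-Width Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated learning (FL) with magnitude pruning and stochastic gradient quantization has been analyzed by adding the two errors, under the assumption that the weights stay bounded. We show that the combination can itself destroy this boundedness. We study least squares under the lightweight FL (LTFL) update of Hou *et al.*, which evaluates full gradients at pruned weights. Suppose that the number $N$ of samples exceeds the number of weights that any device keeps, and that the model has $V\ge N+2$ weights. Then, for almost every dataset, the weights and gradients grow exponentially in mean square. This holds for every constant learning rate and every control policy with bounded bit widths and packet error rates bounded away from one. With a common pruning ratio and a small learning rate, either technique alone is stable on the same data. For high-dimensional Gaussian features with $N/V$ bounded away from one, the divergence is almost sure at small learning rates. For invertible Hessians and common settings across devices, we give a stability condition whose constant is asymptotically optimal. It shows that pruning makes the worst-case bit width grow as half the binary logarithm of the condition number. Error feedback with a small learning rate removes this dependence.

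## I. Introduction

FL lets wireless devices train a shared model without uploading their data. Devices with few resources can prune the model before computing a gradient and quantize the gradient before sending it. Hou *et al.* [1] combine both techniques with power control in their LTFL framework. They bound the long-run average of the squared gradient norm by a sum of a quantization term, a packet-error term and a pruning term. The pruning term is proportional to the constant $D^2$ in the hypothesis

$$\mathbb E\|\boldsymbol w^n\|^2\le D^2\quad\text{for all } n. \tag{1}$$

Hypothesis (1) concerns the output of the algorithm, so $D$ depends on the parameters being optimized. Two effects put it at risk.

- *Quantization noise enters flat directions.* Exact gradients of a linear model lie in the span of the data, but quantized gradients need not. Nothing pulls the leaked component back.
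- *Pruning makes flat directions visible.* Adding a vector orthogonal to the data leaves the dense predictions unchanged, but it changes the pruned predictions.

Together they form a loop. Larger weights produce larger gradients at the pruned model, and these produce more quantization noise, which enlarges the weights. This paper determines conditions under which the loop is unstable.

### A. Related Works

Chen *et al.* [2] analyzed FL with packet errors, and Alistarh *et al.* [3] analyzed unbiased gradient quantization. Lin *et al.* [4] studied dense updates with gradients taken at pruned weights, and their bounds contain the norms of the iterates. Khaled and Richtárik [5] avoid such terms for unbiased compression of the iterates, provided that its variance is at most of the order of the inverse condition number. Philippenko and Dieuleveut [6] showed that gradient compression affects least squares through the trace of the noise covariance times the inverse Hessian. A trace of this kind appears in our threshold.

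Harma *et al.* [7] proved that pruning and quantizing the same tensor can cause more error than the two operations cause separately. Their analysis concerns a single compression step. In LTFL the operations act on different vectors and interact through training.

Several of our ingredients have earlier sources. Drift in unexcited directions is classical in adaptive filtering [8], and so are thresholds for multiplicative noise in control [9]. Karimireddy *et al.* [10] observed that compression moves iterates out of the span of the gradients and that error feedback [11] limits this effect. Our almost-sure result adapts the trace criterion for transient random walks [12]. Table I summarizes the comparison.

**TABLE I.** Scope of the closest convergence analyses.

| | [1] | [4] | [5] | [6] | This paper |
|---|---|---|---|---|---|
| Pruned or compressed weights | ✓ | ✓ | ✓ | | ✓ |
| Unbiased gradient compression | ✓ | | | ✓ | ✓ |
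| Guarantee free of iterate norms | | | ✓ | ✓ | ✓ |
| Divergence caused by the combination | | | | | ✓ |

### B. Motivations and Contributions

One would like to improve the bound of [1] by replacing $D$ with a quantity determined by the data. We show how far this is possible for least squares.

- It is generically impossible when the dense model can interpolate and the pruned models cannot (Theorem 1). The long-run gap is then infinite under every admissible policy, for a broad class of unbiased quantizers. For high-dimensional Gaussian features and small learning rates, almost every run diverges (Theorem 2).
- For an invertible Hessian and common settings, (1) holds when one product of the pruning, quantization, channel and conditioning parameters is below a threshold (Theorem 3). The threshold tends to $8$ for small learning rates. Explicit instances show that $8$ is asymptotically optimal for every pruning ratio (Theorem 4).
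- With error feedback, a common pruning ratio and a small learning rate, about $\frac12\log_2V$ bits per coordinate give (1) on every least-squares problem (Theorem 5).

To our knowledge, these are the first results showing that the two techniques can be stable separately and unstable together.

Section II gives the model. Sections III and IV treat divergence and the bit-width threshold. Section V gives the modified algorithm, and Section VI concludes. Proofs are in the appendices.

## II. System Model

### A. Learning Model

Device $u\in\{1,\dots,U\}$ holds $\boldsymbol A_u\in\mathbb R^{N_u\times V}$ and $\boldsymbol y_u\in\mathbb R^{N_u}$. Stacking gives $\boldsymbol A$ and $\boldsymbol y$, with $N=\sum_uN_u$ rows. The losses are

$$F_u(\boldsymbol w)=\frac{\|\boldsymbol A_u\boldsymbol w-\boldsymbol y_u\|^2}{2N_u},\qquad F=\sum_u\frac{N_u}{N}F_u .$$

Norms are Euclidean or operator norms. Put $\boldsymbol H_u=\boldsymbol A_u^\top\boldsymbol A_u/N_u$ and $L=\max_u\|\boldsymbol H_u\|$. Let $\boldsymbol P$ be the orthogonal projection onto $\ker\boldsymbol A$.

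### B. Transmission Model

The transmit power determines a packet error rate $q_u^n$ in round $n$. The arrival indicator $\alpha_u^n$ equals one with probability $1-q_u^n$. The server uses the weights

$$\theta_u^n=\frac{N_u\alpha_u^n}{\sum_jN_j\alpha_j^n},$$

which are all zero if no packet arrives.

### C. Model Pruning

The map $\mathcal T_k$ keeps the $k\ge1$ entries of largest magnitude and zeroes the others, with ties broken by index. Device $u$ computes

$$\hat{\boldsymbol w}_u^n=\mathcal T_{k_u^n}(\boldsymbol w^n),\qquad \boldsymbol g_u^n=\nabla F_u(\hat{\boldsymbol w}_u^n).$$

The pruning ratio is $\rho=1-k/V$. Since the kept entries are the largest, $\hat{\boldsymbol w}=\mathcal T_k(\boldsymbol w)$ satisfies

$$\|\hat{\boldsymbol w}\|^2\ge(1-\rho)\|\boldsymbol w\|^2,\qquad(1-\rho)\|\boldsymbol w-\hat{\boldsymbol w}\|^2\le\rho\|\hat{\boldsymbol w}\|^2. \tag{2}$$

### D. Gradient Quantization

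Let $s=2^\delta-1$. The quantizer $\mathcal Q_\delta$ places $s+1$ equally spaced levels from $\min_v|g_v|$ to $\max_v|g_v|$, with spacing $\Delta$. It keeps the signs and rounds each magnitude independently and without bias to an adjacent level. This is the quantizer of [1] with one range per packet. Its covariance $\boldsymbol\Sigma(\boldsymbol g)$ is diagonal, and

$$\boldsymbol\Sigma(\boldsymbol g)_{vv}=d_v(\Delta-d_v)\le\frac{\Delta^2}{4}\le\frac{\|\boldsymbol g\|^2}{4s^2}, \tag{3}$$

where $d_v$ is the distance from $|g_v|$ to the nearest level. From a fixed $\boldsymbol w^0$, the server iterates

$$\boldsymbol w^{n+1}=\boldsymbol w^n-\eta_n\bar{\boldsymbol g}^n,\qquad\bar{\boldsymbol g}^n=\sum_u\theta_u^n\,\mathcal Q(\boldsymbol g_u^n). \tag{4}$$

**Remark 1.** As in the update rule and convergence analysis of [1], all coordinates of $\boldsymbol g_u^n$ enter (4). Masking the gradient gives a different algorithm, which we do not treat.

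## III. Divergence Analysis of FL

### A. Basic Assumptions

**Assumption 1.** The numbers $k_u^n$, the quantizers and the rates $q_u^n\le q^{\max}<1$ may depend on the past. Given the past, the arrivals and quantizer outputs of a round are mutually independent.

**Assumption 2.** There are a constant $C$ and a finite family $\mathcal B$ of subspaces of dimension at most $r$, chosen independently of the data, such that every quantizer used satisfies

$$\mathbb E\mathcal Q(\boldsymbol g)=\boldsymbol g,\qquad\mathbb E\|\mathcal Q(\boldsymbol g)\|^2\le C\|\boldsymbol g\|^2,\qquad\mathcal Q(\boldsymbol g)\in\textstyle\bigcup_{B\in\mathcal B}B .$$

This describes a packet with finitely many bits and $r$ real scale factors. The quantizers $\mathcal Q_\delta$ with $\delta\le\delta^{\max}$ qualify with $r=2$. Their outputs lie in the spaces

$$\operatorname{span}\{\boldsymbol\sigma,\boldsymbol\sigma\odot\boldsymbol t\},\qquad\boldsymbol\sigma\in\{\pm1\}^V,\quad\boldsymbol t\in\{0,\dots,2^{\delta^{\max}}-1\}^V. \tag{5}$$

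The quantizer of [3] qualifies with $r=1$, and blockwise versions qualify with larger $r$.

**Assumption 3.** For all $u$ and $n$, we have $k_u^n<N\le V-r$.

If every device prunes half of the weights and uses $\mathcal Q_\delta$, this is the range $V/2<N\le V-2$. Below, "almost every" refers to Lebesgue measure, with the sizes $N_u$ fixed.

### B. Divergence in Mean Square

Each half of the loop is described by one lemma.

**Lemma 1.** Let Assumption 2 hold and $N\le V-r$. Almost every $\boldsymbol A$ has full row rank and admits $c>0$ such that $\mathbb E\|\boldsymbol P\mathcal Q(\boldsymbol g)\|^2\ge c\|\boldsymbol g\|^2$ for all $\boldsymbol g$.

**Lemma 2.** For almost every $(\boldsymbol A,\boldsymbol y)$ there is $c>0$ such that, for all $k_1,\dots,k_U<N$ with $k_u\le V$ and all $\boldsymbol w$,

$$\sum_u\|\boldsymbol A_u\mathcal T_{k_u}(\boldsymbol w)-\boldsymbol y_u\|^2\ge c\,(1+\|\boldsymbol w\|^2).$$

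**Theorem 1.** For almost every $(\boldsymbol A,\boldsymbol y)$ there is $c>0$ with the following property. For every $\boldsymbol w^0$, every deterministic sequence $(\eta_n)$ and every policy satisfying Assumptions 1–3,

$$1+\mathbb E\|\boldsymbol w^n\|^2\ge\prod_{t<n}(1+c\eta_t^2). \tag{6}$$

If $\eta_n=\eta>0$ is constant, then for all $\Omega\ge1$,

$$\frac1{\Omega+1}\sum_{n=0}^{\Omega}\mathbb E\|\nabla F(\boldsymbol w^n)\|^2\ge\frac{c\eta^2(1+c\eta^2)^{\Omega-1}}{\Omega+1}. \tag{7}$$

The constant depends only on the data, $\mathcal B$ and $q^{\max}$.

*Proof of Lemmas 1 and 2 and Theorem 1:* See Appendix A.

**Remark 2.** The left side of (7) is the quantity bounded in [1]. No admissible choice of pruning ratios, bit widths and powers keeps it bounded. By (6), hypothesis (1) also fails whenever $\sum_n\eta_n^2=\infty$, which includes $\eta_n=\eta/\sqrt{n+1}$.

**Remark 3.** Theorem 1 does not contradict the conditional bound of [1]. It shows that a hypothesis of that bound fails. The failure persists with bounded gradients. If the squared residual is replaced by $\log\cosh$, Assumptions 1, 2 and 4 of [1] hold, with $\upsilon_2=0$. Yet under the conditions of Theorem 1, $\mathbb E\|\boldsymbol w^n\|^2\ge c\eta^2n$ (Appendix A).

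### C. Almost Sure Divergence

A growing second moment could be caused by rare trajectories. For Gaussian features it is not, because the leaked noise always spreads over several flat directions.

**Lemma 3.** Fix $\beta\in(0,1)$ and $\delta^{\max}$. Let $\boldsymbol A$ have independent standard normal entries, with $N\le(1-\beta)V$. With probability tending to one as $V\to\infty$,

$$\operatorname{tr}(\boldsymbol P\boldsymbol\Sigma(\boldsymbol g)\boldsymbol P)\ge3\|\boldsymbol P\boldsymbol\Sigma(\boldsymbol g)\boldsymbol P\|$$

for all $\delta\le\delta^{\max}$ and all $\boldsymbol g$ in the row space of $\boldsymbol A$.

**Theorem 2.** In the setting of Lemma 3, let $\boldsymbol y$ have a conditional density given $\boldsymbol A$. With probability tending to one, the data admit $\eta_0,c>0$ with the following property. For every constant $\eta\in(0,\eta_0]$, every $\boldsymbol w^0$ and every policy satisfying Assumption 1 with $k_u^n<N$ and quantizers $\mathcal Q_\delta$, $\delta\le\delta^{\max}$,

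$$\liminf_{n\to\infty}\frac1n\log\|\boldsymbol w^n\|\ge c\eta^2\quad\text{almost surely}.$$

The same holds with the pruned training loss $\sum_uF_u(\hat{\boldsymbol w}_u^n)$ in place of $\|\boldsymbol w^n\|$.

*Proof of Lemma 3 and Theorem 2:* See Appendix B.

## IV. Bit-Width Threshold

From now on, $\eta$ and the rates $q_u<1$ are constant in time. All devices use the same fixed ratio $\rho<1$ and the same quantizer $\mathcal Q_\delta$. We keep the independence in Assumption 1 and drop Assumption 3.

### A. A Sufficient Condition

The channel enters through

$$\pi_u=\mathbb E\theta_u,\qquad\tau=\max_u\frac{\mathbb E\theta_u^2}{\pi_u},\qquad\chi=\max_u\frac{\mathbb E\theta_u^2}{\pi_u^2}.$$

Put $\boldsymbol H=\sum_u\pi_u\boldsymbol H_u$ and $\lambda=\|\boldsymbol H\|$, and define

$$\nu=\frac{\tau L}{4s^2},\qquad\zeta=2-\eta(\lambda\chi+\nu V).$$

Set $\nu=0$ if gradients are not quantized. The inequality $\zeta>0$ is a step-size condition that does not involve the small eigenvalues of $\boldsymbol H$. For invertible $\boldsymbol H$, let

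$$K=\lambda\operatorname{tr}(\boldsymbol H^{-1}),\qquad\Lambda=\frac{\eta L\,\tau\,\rho\,K}{(2^\delta-1)^2}. \tag{8}$$

The number $K$ lies between the condition number of $\boldsymbol H$ and $V$ times that number.

**Theorem 3.** Suppose $\zeta>0$. Then $\sup_n\mathbb E\|\boldsymbol w^n\|^2<\infty$ in each of the following cases.

(a) Gradients are not quantized.

(b) $\rho=0$ and $\boldsymbol A\boldsymbol w=\boldsymbol y$ is solvable. In this case also $\sum_n\mathbb EF(\boldsymbol w^n)<\infty$.

(c) $\boldsymbol H$ is invertible and $\Lambda<\zeta^3$.

*Proof:* See Appendix C.

**Remark 4.** Take the data of Theorem 1, a common ratio satisfying Assumption 3, and $\eta$ small enough that $\zeta>0$. The long-run gap is finite with pruning alone, zero with quantization alone, and infinite with both. No sum of separate finite error terms can describe it.

### B. A Matching Lower Bound

**Theorem 4.** Let $V\ge10$, $\rho\in\{1/V,\dots,(V-1)/V\}$ and $\delta\ge1$. Let $U$ be a multiple of $V$, and let all devices have the same rate $q<1$. For every $K\ge2V^2$ there is a least-squares problem with one sample per device, invertible $\boldsymbol H$ and this value of $K$, such that the following holds. If

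$$\frac{\eta L\tau\rho K}{\max\{s,V\}^2}>\frac{8}{(1-2/V)^6}, \tag{9}$$

then $\mathbb E\|\boldsymbol w^n\|^2$ and $\mathbb E\|\nabla F(\boldsymbol w^n)\|^2$ grow exponentially from every $\boldsymbol w^0\ne\boldsymbol0$.

If $s\ge V$, $\eta\le1/L$ and $q$ is fixed, these problems have $\zeta=2-O(1/V)$. Their stability and instability thresholds for $\Lambda$ are then both $8+O(1/V)$.

*Proof:* See Appendix D.

**Remark 5.** For equal sample sizes and a common rate $q$,

$$\frac{1-q^U}{U(1-q)}\le\tau\le\frac2{U(1-q)},\qquad\chi\le\frac2{(1-q)^2} \tag{10}$$

(Appendix D). Thus $1/\tau$ measures the number of packets received. When $\zeta$ is bounded away from zero and $K$ is large, the worst-case requirement is

$$\delta=\tfrac12\log_2(\eta L\tau\rho K)+O(1).$$

Quadrupling the pruning ratio, or receiving a quarter as many packets, costs one bit. Without pruning, Theorem 3(c) imposes no requirement that depends on $K$.

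## V. Algorithm Design

Error feedback [10], [11] breaks the loop. We adapt it to the random weights $\theta_u^n$, which the server returns to the devices as one scalar each.

**Algorithm 1.** Initialize $\boldsymbol m_u^0=\boldsymbol0$. In round $n$:

1. Device $u$ sends $\boldsymbol c_u^n=\mathcal Q_\delta(\boldsymbol g_u^n+\boldsymbol m_u^n)$.
2. The server sets $\boldsymbol w^{n+1}=\boldsymbol w^n-\eta\sum_u\theta_u^n\boldsymbol c_u^n$.
3. Device $u$ sets $\boldsymbol m_u^{n+1}=\boldsymbol m_u^n+\theta_u^n(\boldsymbol g_u^n-\boldsymbol c_u^n)$.

**Theorem 5.** In the setting of Section IV, suppose that $2^\delta-1\ge\sqrt V$ and $\eta(\lambda\chi+3UL)<2$. Then Algorithm 1 satisfies $\sup_n\mathbb E\|\boldsymbol w^n\|^2<\infty$ on every least-squares problem, including those with singular $\boldsymbol H$.

*Proof:* See Appendix E.

Theorem 1 does not apply to Algorithm 1 because $\boldsymbol c_u^n$ is not a conditionally unbiased estimate of $\boldsymbol g_u^n$.

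## VI. Conclusion

In federated least squares, pruning and unbiased gradient quantization interact through the flat directions of the loss. When the dense model can interpolate and the pruned models cannot, this generically causes exponential divergence. For invertible Hessians, it leads to the threshold (8), which can be added as a constraint to the resource allocation problem of [1] when the devices share their settings.

The results are limited to linear models, and we report no experiments. The rates in Theorems 1 and 2 are not explicit and may be small at high precision. We do not settle the singular case in which the pruned models can also interpolate.

## References

[1] X. Hou, J. Wang, J. Du, C. Jiang, Y. Ren, and D. Niyato, "Lightweight federated learning over wireless edge networks," arXiv:2507.09546, 2025.

[2] M. Chen, Z. Yang, W. Saad, C. Yin, H. V. Poor, and S. Cui, "A joint learning and communications framework for federated learning over wireless networks," *IEEE Trans. Wireless Commun.*, vol. 20, 2021.

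[3] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," *NeurIPS*, 2017.

[4] T. Lin, S. U. Stich, L. Barba, D. Dmitriev, and M. Jaggi, "Dynamic model pruning with feedback," *ICLR*, 2020.

[5] A. Khaled and P. Richtárik, "Gradient descent with compressed iterates," arXiv:1909.04716, 2019.

[6] C. Philippenko and A. Dieuleveut, "Compressed and distributed least-squares regression: Convergence rates with applications to federated learning," arXiv:2308.01358, 2023.

[7] S. B. Harma *et al.*, "Effective interplay between sparsity and quantization: From theory to practice," *ICLR*, 2025.

[8] W. A. Sethares, D. A. Lawrence, C. R. Johnson, and R. R. Bitmead, "Parameter drift in LMS adaptive filters," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 34, 1986.

[9] M. Athans, R. Ku, and S. B. Gershwin, "The uncertainty threshold principle," *IEEE Trans. Autom. Control*, vol. 22, 1977.

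[10] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," *ICML*, 2019.

[11] F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu, "1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs," *Interspeech*, 2014.

[12] Y. Peres, S. Popov, and P. Sousi, "On recurrence and transience of self-interacting random walks," *Bull. Braz. Math. Soc.*, vol. 44, 2013.

[13] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

## Appendix A: Proofs of Lemmas 1 and 2 and Theorem 1

In the appendices, $\mathbb E_n$ denotes expectation given the past and the controls of round $n$. We omit round indices when possible. Positive constants $c,C$ may change from line to line and do not depend on $n$ or the state.

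*Proof of Lemma 1:* Take $B\in\mathcal B$ with basis matrix $\boldsymbol E$. Since $N+\dim B\le V$, the matrix $[\boldsymbol A^\top\ \boldsymbol E]$ has full column rank for some $\boldsymbol A$. One of its maximal minors is therefore a nonzero polynomial in $\boldsymbol A$, and it has full column rank for almost every $\boldsymbol A$.

For such $\boldsymbol A$, the space $B$ meets the row space $\ker\boldsymbol P$ only at zero. As $\mathcal B$ is finite, $\|\boldsymbol P\boldsymbol b\|^2\ge c\|\boldsymbol b\|^2$ on its union. Jensen's inequality gives $\mathbb E\|\mathcal Q(\boldsymbol g)\|^2\ge\|\boldsymbol g\|^2$, which proves the claim. ∎

*Proof of Lemma 2:* Let $M(i)=\sum_{u:k_u\le i}N_u$. Since $M(\max_uk_u)=N>\max_uk_u$, there is a least $j\ge1$ with $M(j)>j$, and $j\le V$. Then $M(i)\le i$ for $0\le i<j$.

Sort the samples by increasing $k_u$ and take the first $j+1$. Each belongs to a device with $k_u\le j$. For $i\le j$, the $i$-th has $k_u\ge i$, because $M(i-1)\le i-1$.

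Let $v_1,v_2,\dots$ order the coordinates of $\boldsymbol w$ by decreasing magnitude. The residuals of the chosen samples form the vector

$$\boldsymbol R\,(w_{v_1},\dots,w_{v_j},-1)^\top .$$

Here $\boldsymbol R$ is square. Its row for a sample on device $u$ contains the features $v_1,\dots,v_{k_u}$, then zeros, then the label.

The entries of $\boldsymbol R$ that are not forced to vanish are distinct data variables, and they include the whole diagonal. Hence $\det\boldsymbol R$ is a nonzero polynomial. Only finitely many such matrices occur, so for almost all data their smallest singular values have a common positive lower bound. Finally, $w_{v_1}^2\ge\|\boldsymbol w\|^2/V$. ∎

*Proof of Theorem 1:* Put $\boldsymbol r_u=\boldsymbol A_u\hat{\boldsymbol w}_u-\boldsymbol y_u$ and $W=1+\|\boldsymbol w\|^2$. Since $\boldsymbol g_u=\boldsymbol A_u^\top\boldsymbol r_u/N_u$, we have $\boldsymbol P\boldsymbol g_u=\boldsymbol0$. Full row rank gives $\|\boldsymbol g_u\|\ge c\|\boldsymbol r_u\|$. Also,

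$$\mathbb E_n\theta_u^2\ge(1-q^{\max})(N_u/N)^2 .$$

The vectors $\boldsymbol P\mathcal Q(\boldsymbol g_u)$ are centered, mutually independent and independent of the arrivals. Therefore $\mathbb E_n\boldsymbol P\bar{\boldsymbol g}=\boldsymbol0$, and Lemmas 1 and 2 give

$$\mathbb E_n\|\boldsymbol P\bar{\boldsymbol g}\|^2=\sum_u\mathbb E_n\theta_u^2\;\mathbb E_n\|\boldsymbol P\mathcal Q(\boldsymbol g_u)\|^2\ge c\sum_u\|\boldsymbol g_u\|^2\ge cW. \tag{A.1}$$

Thus $Z_n=1+\mathbb E\|\boldsymbol P\boldsymbol w^n\|^2$ satisfies

$$Z_{n+1}=Z_n+\eta_n^2\,\mathbb E\|\boldsymbol P\bar{\boldsymbol g}^n\|^2\ge(1+c\eta_n^2)Z_n,$$

which proves (6).

For (7), note that

$$\nabla F(\boldsymbol w^{n+1})-\nabla F(\boldsymbol w^n)=-\eta\boldsymbol A^\top\boldsymbol A\bar{\boldsymbol g}/N .$$

Given the arrivals, $\bar{\boldsymbol g}$ has mean $\boldsymbol A^\top\boldsymbol p$, where $\boldsymbol p$ stacks the vectors $\theta_u\boldsymbol r_u/N_u$. The map $\boldsymbol A^\top\boldsymbol A\boldsymbol A^\top$ is injective. By Jensen's inequality and Lemma 2,

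$$\mathbb E_n\|\nabla F(\boldsymbol w^{n+1})-\nabla F(\boldsymbol w^n)\|^2\ge c\eta^2\,\mathbb E_n\|\boldsymbol p\|^2\ge c\eta^2W .$$

Take $n=\Omega-1$, and use (6) and $\|\boldsymbol a-\boldsymbol b\|^2\le2\|\boldsymbol a\|^2+2\|\boldsymbol b\|^2$. ∎

For Remark 3, the gradient is $\boldsymbol g_u=\boldsymbol A_u^\top\tanh(\boldsymbol r_u)/N_u$. By Lemma 2, some residual is bounded away from zero, so $\sum_u\|\boldsymbol g_u\|^2\ge c$. The first inequality in (A.1) still holds and gives $Z_{n+1}\ge Z_n+c\eta^2$.

## Appendix B: Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3:* By rotation invariance, $P_{vv}$ is distributed as the share of the squared norm of a standard Gaussian vector in $\mathbb R^V$ carried by $V-N\ge\beta V$ coordinates. Chi-square concentration and a union bound give $\min_vP_{vv}\ge\beta/2$ with probability tending to one. We also use

$$\Pr(\|\boldsymbol A\|>\sqrt N+\sqrt V+t)\le e^{-t^2/2}$$

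from [13]. We may therefore restrict attention to the event on which $\min_vP_{vv}\ge\beta/2$ and $\|\boldsymbol A\|\le3\sqrt V$.

Suppose the claim fails for some $\boldsymbol g$ and $\delta$. Then $\boldsymbol g\neq\boldsymbol0$ and $\Delta>0$, and

$$\frac\beta2\operatorname{tr}\boldsymbol\Sigma(\boldsymbol g)\le\operatorname{tr}(\boldsymbol P\boldsymbol\Sigma(\boldsymbol g)\boldsymbol P)<\frac{3\Delta^2}4 .$$

Round $\boldsymbol g$ to its nearest levels to obtain $\boldsymbol b$. By (3), $\boldsymbol\Sigma(\boldsymbol g)_{vv}\ge\Delta d_v/2$. Hence

$$\|\boldsymbol g-\boldsymbol b\|_1\le3\Delta/\beta\le3\|\boldsymbol g\|/\beta .$$

Let $m=\lfloor\beta V/4\rfloor$ and $\varepsilon=3/(\beta\sqrt m)$. Removing the $m$ largest entries of $\boldsymbol g-\boldsymbol b$ leaves a vector of norm at most $\|\boldsymbol g-\boldsymbol b\|_1/\sqrt m\le\varepsilon\|\boldsymbol g\|$. So $\boldsymbol g$ is within $\varepsilon\|\boldsymbol g\|$ of a space $S$ spanned by one of the spaces (5) and $m$ coordinate vectors. There are at most $2^{(\delta^{\max}+2)V}$ such spaces, and they do not depend on $\boldsymbol A$.

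Fix $S$, and let $\boldsymbol\Pi$ project onto $S^\perp$. Its rank is $J\ge V-m-2$. For large $V$, we have $J\ge V/2$ and $J-N\ge\beta V/2$.

Scale $\boldsymbol g$ so that $\boldsymbol g=\boldsymbol A^\top\boldsymbol a$ with $\|\boldsymbol a\|=1$. Then $\|\boldsymbol\Pi\boldsymbol A^\top\boldsymbol a\|\le3\varepsilon\sqrt V$. A fixed $\varepsilon$-net of the unit sphere, of size at most $(3/\varepsilon)^N$, therefore contains a point $\boldsymbol a'$ with

$$\|\boldsymbol\Pi\boldsymbol A^\top\boldsymbol a'\|\le6\varepsilon\sqrt V .$$

For fixed $\boldsymbol a'$, the vector on the left is standard Gaussian in dimension $J$. Its density is at most $(2\pi)^{-J/2}$, and the unit ball has volume at most $(2\pi e/J)^{J/2}$. The probability of this event is thus at most $(36e\varepsilon^2V/J)^{J/2}\le(14\varepsilon)^J$.

The union bound over spaces and net points is at most

$$2^{(\delta^{\max}+2)V}\,42^V\,\varepsilon^{\beta V/2}.$$

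It tends to zero because $\varepsilon=O(V^{-1/2})$. ∎

*Proof of Theorem 2:* Fix data for which Lemmas 1–3 hold. The constants below do not depend on $\eta$ or on the parameter $\vartheta$ introduced next. Let

$$\bar{\boldsymbol\Sigma}=\mathbb E_n[\boldsymbol P\bar{\boldsymbol g}\bar{\boldsymbol g}^\top\boldsymbol P]=\sum_u\mathbb E_n\theta_u^2\;\boldsymbol P\boldsymbol\Sigma(\boldsymbol g_u)\boldsymbol P .$$

Lemma 3 and the triangle inequality give $\operatorname{tr}\bar{\boldsymbol\Sigma}\ge3\|\bar{\boldsymbol\Sigma}\|$. With (A.1),

$$\operatorname{tr}\bar{\boldsymbol\Sigma}-2\|\bar{\boldsymbol\Sigma}\|\ge c_0W \tag{B.1}$$

for some $c_0>0$.

For $0<\eta\le\vartheta\le1$, define

$$\Phi(\boldsymbol w)=\|\boldsymbol P\boldsymbol w\|^2+\vartheta\eta\,(1+\|\boldsymbol w\|^2),\qquad t=\frac{\eta^2W}{\Phi(\boldsymbol w)} .$$

Since $\vartheta\eta W\le\Phi\le2W$, we have $\eta^2/2\le t\le\eta/\vartheta$. The second term of $\Phi$ keeps the relative increments small even when $\boldsymbol P\boldsymbol w$ is close to zero.

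The step $\boldsymbol d=-\eta\bar{\boldsymbol g}$ always satisfies $\|\boldsymbol d\|^2\le C\eta^2W$. Write $\Phi(\boldsymbol w+\boldsymbol d)/\Phi(\boldsymbol w)=1+x_1+x_2$, where

$$x_1=\frac{2\langle\boldsymbol P\boldsymbol w,\boldsymbol d\rangle}{\Phi},\qquad x_2=\frac{\|\boldsymbol P\boldsymbol d\|^2+\vartheta\eta\,(2\langle\boldsymbol w,\boldsymbol d\rangle+\|\boldsymbol d\|^2)}{\Phi}.$$

Then $|x_1|\le C\sqrt t$ and $|x_2|\le Ct$. Moreover,

$$\mathbb E_nx_1=0,\qquad\mathbb E_nx_1^2\le\frac{4\eta^2\|\bar{\boldsymbol\Sigma}\|}{\Phi},\qquad\mathbb E_nx_2\ge\frac{\eta^2\operatorname{tr}\bar{\boldsymbol\Sigma}}{\Phi}-C\vartheta t .$$

If $\eta/\vartheta$ is small enough, then $|x_1+x_2|\le1/2$. On this range, $\log(1+x)\ge x-x^2/2-|x|^3$. Using (B.1), we obtain

$$\mathbb E_n\log\frac{\Phi(\boldsymbol w^{n+1})}{\Phi(\boldsymbol w^n)}\ge t\,(c_0-C\vartheta-C\sqrt t).$$

Choose first $\vartheta$ and then $\eta_0$ so that the bracket is at least $c_0/2$ for all $\eta\le\eta_0$. The increments of $\log\Phi(\boldsymbol w^n)$ are then bounded, with conditional means at least $c_0\eta^2/4$. The strong law for martingales with bounded increments gives

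$$\liminf_n\frac1n\log\Phi(\boldsymbol w^n)\ge\frac{c_0\eta^2}4\quad\text{almost surely}.$$

The first claim follows from $\Phi\le2W$, and the second from Lemma 2. ∎

## Appendix C: Proof of Theorem 3

Choose a minimizer $\boldsymbol w^*$ of $\sum_u\pi_uF_u$ with $\boldsymbol w^0-\boldsymbol w^*\in\operatorname{range}\boldsymbol H$. Put

$$\boldsymbol v=\boldsymbol w-\boldsymbol w^*,\qquad\boldsymbol x=\hat{\boldsymbol w}-\boldsymbol w^*,\qquad X=\boldsymbol x^\top\boldsymbol H\boldsymbol x .$$

Then $\boldsymbol g_u=\boldsymbol H_u\boldsymbol x+\nabla F_u(\boldsymbol w^*)$ and $\mathbb E_n\bar{\boldsymbol g}=\boldsymbol H\boldsymbol x$. As all $\pi_u$ are positive, every $\boldsymbol g_u$ lies in $\operatorname{range}\boldsymbol H$.

The symbol $R$ denotes any term bounded in absolute value by $C(1+\|\boldsymbol w\|)$. We write $\mathcal D\Phi$ for the conditional expected increment of $\Phi$ in one round, and $\boldsymbol H^\dagger$ for the pseudoinverse.

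*Second moments.* If $\boldsymbol a^\top\boldsymbol H\boldsymbol a\le1$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_u\theta_u\boldsymbol a^\top\boldsymbol H_u\boldsymbol x\Big)^2\le\sum_u\frac{\theta_u^2}{\pi_u}\,\boldsymbol x^\top\boldsymbol H_u\boldsymbol x .$$

Take the supremum over $\boldsymbol a$ and then the expectation. The terms $\nabla F_u(\boldsymbol w^*)$ contribute only $R$, so $\boldsymbol g=\sum_u\theta_u\boldsymbol g_u$ satisfies

$$\mathbb E_n\boldsymbol g^\top\boldsymbol H^\dagger\boldsymbol g\le\chi X+R,\qquad\mathbb E_n\|\boldsymbol g\|^2\le\lambda\chi X+R. \tag{C.1}$$

The quantization error $\bar{\boldsymbol g}-\boldsymbol g$ is centered given the arrivals. By (3) and $\|\boldsymbol H_u\boldsymbol x\|^2\le L\boldsymbol x^\top\boldsymbol H_u\boldsymbol x$, its covariance satisfies

$$\sum_u\mathbb E\theta_u^2\;\boldsymbol\Sigma(\boldsymbol g_u)\preceq(\nu X+R)\boldsymbol I. \tag{C.2}$$

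*Two potentials.* Let $\Phi_1=\boldsymbol v^\top\boldsymbol H^\dagger\boldsymbol v$ and $\Phi_0=\|\boldsymbol v\|^2$. In cases (a) and (c), $\boldsymbol v$ stays in $\operatorname{range}\boldsymbol H$. Hence

$$\boldsymbol v^\top\boldsymbol H^\dagger\boldsymbol H\boldsymbol x=\langle\boldsymbol v,\boldsymbol x\rangle=\|\hat{\boldsymbol w}\|^2+R .$$

Using (C.1), (C.2) and $X\le\lambda\|\hat{\boldsymbol w}\|^2+R$, we obtain

$$\mathcal D\Phi_1\le-\eta\zeta\|\hat{\boldsymbol w}\|^2+\eta^2\nu\operatorname{tr}(\boldsymbol H^\dagger)X+R. \tag{C.3}$$

In all three cases,

$$\mathcal D\Phi_0\le-2\eta\,\boldsymbol v^\top\boldsymbol H\boldsymbol x+\eta^2(\lambda\chi+\nu V)X+R. \tag{C.4}$$

*Case (a).* Here $\nu=0$. By (2) and (C.3), $\mathcal D\Phi_1\le-c\|\boldsymbol w\|^2+R$. On $\operatorname{range}\boldsymbol H$, the function $\Phi_1$ is comparable to $\|\boldsymbol v\|^2$. Therefore

$$\mathbb E\Phi_1^{n+1}\le(1-c)\,\mathbb E\Phi_1^n+C$$

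for some $c\in(0,1)$, which proves boundedness.

*Case (b).* Now $\boldsymbol x=\boldsymbol v$ and every $\nabla F_u(\boldsymbol w^*)$ vanishes, so (C.4) holds with $R=0$. It reads $\mathcal D\Phi_0\le-\eta\zeta X$. Since $F(\boldsymbol w)\le CX$, summing over $n$ proves both claims.

*Case (c).* Put

$$\boldsymbol f=\hat{\boldsymbol w}-(1-\rho)\boldsymbol w=\rho\hat{\boldsymbol w}-(1-\rho)(\boldsymbol w-\hat{\boldsymbol w}).$$

The last two vectors have disjoint supports, so (2) gives

$$\|\boldsymbol f\|^2\le\rho^2\|\hat{\boldsymbol w}\|^2+\rho(1-\rho)\|\hat{\boldsymbol w}\|^2=\rho\|\hat{\boldsymbol w}\|^2 .$$

Also, $(1-\rho)\boldsymbol v=\boldsymbol x-\boldsymbol f+\rho\boldsymbol w^*$. Multiplying (C.4) by $1-\rho\le1$ yields

$$\begin{aligned}(1-\rho)\mathcal D\Phi_0&\le-\eta\zeta X+2\eta\sqrt{\lambda\rho X}\,\|\hat{\boldsymbol w}\|+R\\&\le-\frac{\eta\zeta}2X+\frac{2\eta\lambda\rho}\zeta\|\hat{\boldsymbol w}\|^2+R.\end{aligned} \tag{C.5}$$

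Define

$$\Phi=\Phi_1+\frac{2\eta\nu\operatorname{tr}(\boldsymbol H^{-1})}{\zeta}(1-\rho)\Phi_0 .$$

In this combination, the terms in $X$ from (C.3) and (C.5) cancel. Since $4\eta\nu\rho K=\Lambda$,

$$\mathcal D\Phi\le-\eta\Big(\zeta-\frac\Lambda{\zeta^2}\Big)\|\hat{\boldsymbol w}\|^2+R .$$

The coefficient is negative when $\Lambda<\zeta^3$, and we conclude as in case (a). ∎

## Appendix D: Proof of Theorem 4

*Construction.* For $0<\sigma\le1/V$, let

$$b=\frac{1-\sigma}{V-2},\qquad h=\frac1{2\max\{s,V\}},\qquad\boldsymbol a=(1+b-h,\ h-b,\ -b,\dots,-b)^\top .$$

Note that $0<h<b$. Give each of the $V$ cyclic shifts of $\boldsymbol a$ to $U/V$ devices, with label zero.

The magnitudes in $\boldsymbol a$ range from $b-h$ to $1+b-h$, so $\Delta=1/s$. The last $V-2$ magnitudes exceed the lowest level by $h\le\Delta/2$. By (3),

$$\operatorname{tr}\boldsymbol\Sigma(\boldsymbol a)\ge(V-2)h^2. \tag{D.1}$$

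The matrix whose rows are the shifts is

$$\boldsymbol G=(1+2b-h)\boldsymbol I+h\boldsymbol S-b\boldsymbol1\boldsymbol1^\top,$$

where $\boldsymbol S$ is a cyclic permutation. It is normal, and its eigenvalue on $\boldsymbol1$ is $\sigma$. Its other eigenvalues are $1+2b-h+h\omega$ for roots of unity $\omega$, and their moduli lie in $[1,1+2b]$.

With $\bar\pi=1-q^U$, we have $\boldsymbol H=(\bar\pi/V)\boldsymbol G^\top\boldsymbol G$. Put $\kappa=(1-2/V)^{-1}$, so that $1+2b\le\kappa$. Then

$$1\le L=\|\boldsymbol a\|^2\le\kappa^2,\qquad\lambda\le\frac{\kappa^2}V,\qquad\sigma^{-2}\le K\le\kappa^2(\sigma^{-2}+V)\le\kappa^3\sigma^{-2}. \tag{D.2}$$

At $\sigma=1/V$ we have $K\le\kappa^3V^2<2V^2$, since $\kappa\le5/4$. Moreover, $K$ is continuous in $\sigma$ and tends to infinity as $\sigma\to0$. Every prescribed $K\ge2V^2$ is therefore attained.

*Growth.* Let $z=\boldsymbol1^\top\boldsymbol w/\sqrt V$ and $\hat z=\boldsymbol1^\top\hat{\boldsymbol w}/\sqrt V$. Since $\hat{\boldsymbol w}$ has at most $(1-\rho)V$ nonzero entries, $\hat z^2\le(1-\rho)\|\hat{\boldsymbol w}\|^2$. Together with (2) and the spectrum of $\boldsymbol G$, this gives

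$$|z\hat z|\le\|\hat{\boldsymbol w}\|^2,\qquad X=\hat{\boldsymbol w}^\top\boldsymbol H\hat{\boldsymbol w}\ge\frac{\bar\pi}V\big(\|\hat{\boldsymbol w}\|^2-\hat z^2\big)\ge\frac{\bar\pi\rho}V\|\hat{\boldsymbol w}\|^2 .$$

The conditional mean of $z^{n+1}$ is $z-\eta(\bar\pi\sigma^2/V)\hat z$.

Device $u$ quantizes $r_u\boldsymbol a_u$, where $\boldsymbol a_u$ is its shift and $r_u=\boldsymbol a_u^\top\hat{\boldsymbol w}$. The covariance is $r_u^2\boldsymbol\Sigma(\boldsymbol a_u)$. By symmetry $\mathbb E\theta_u^2=\tau\pi_u$, and $\sum_u\pi_ur_u^2=X$. By (D.1), quantization contributes at least $\eta^2\tau Xh^2/\kappa$ to the conditional variance of $z^{n+1}$. Consequently,

$$\mathbb E_n(z^{n+1})^2\ge z^2+\frac{\eta\bar\pi}V\Big(\frac{\eta\tau\rho h^2}\kappa-2\sigma^2\Big)\|\hat{\boldsymbol w}\|^2 .$$

Condition (9) says that $4\eta L\tau\rho Kh^2>8\kappa^6$. By (D.2), $LK\le\kappa^5\sigma^{-2}$, so the bracket is positive. Hence

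$$\mathbb E(z^{n+1})^2\ge\mathbb E(z^n)^2+c\,\mathbb E\|\boldsymbol w^n\|^2\ge(1+c)\,\mathbb E(z^n)^2,$$

and $\mathbb E(z^1)^2>0$ when $\boldsymbol w^0\neq\boldsymbol0$. The gradients grow as well, because $\|\nabla F(\boldsymbol w)\|\ge(\sigma^2/V)\|\boldsymbol w\|$.

*Channel constants.* Let $M\sim\mathrm{Bin}(U,1-q)$ count the arrivals. For equal sample sizes, $\tau=\mathbb E[1/M\mid M>0]$ and $\chi=U\tau/\bar\pi$. Jensen's inequality gives the lower bound on $\tau$ in (10). The upper bound follows from

$$\tau\le2\,\mathbb E\Big[\frac1{M+1}\,\Big|\,M>0\Big]\le2\,\mathbb E\frac1{M+1}\le\frac2{(U+1)(1-q)} .$$

The bound on $\chi$ then follows from $\bar\pi\ge1-q$.

Finally, if $\eta\le1/L$ and $s\ge V$, then (D.2), (10) and $\tau\le1$ give

$$2-\zeta\le\frac{2\kappa^2}{V(1-q)^2}+\frac1{4V}.$$

This proves the last assertion of the theorem. ∎

## Appendix E: Proof of Theorem 5

We use the notation of Appendix C, except that $R$ is now bounded by $C(1+\|\boldsymbol w\|+\sum_u\|\boldsymbol m_u\|)$.

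The corrected iterate $\tilde{\boldsymbol w}=\boldsymbol w-\eta\sum_u\boldsymbol m_u$ obeys

$$\tilde{\boldsymbol w}^{n+1}=\tilde{\boldsymbol w}^n-\eta\sum_u\theta_u\boldsymbol g_u .$$

Thus $\tilde{\boldsymbol v}=\tilde{\boldsymbol w}-\boldsymbol w^*$ stays in $\operatorname{range}\boldsymbol H$. For $\tilde\Phi=\tilde{\boldsymbol v}^\top\boldsymbol H^\dagger\tilde{\boldsymbol v}$, (C.1) gives

$$\mathcal D\tilde\Phi\le-\eta(2-\eta\lambda\chi)\|\hat{\boldsymbol w}\|^2+2\eta^2\sum_u\|\boldsymbol m_u\|\,\|\hat{\boldsymbol w}\|+R. \tag{E.1}$$

Write $\boldsymbol c_u=\boldsymbol g_u+\boldsymbol m_u+\boldsymbol\xi_u$. Then $\boldsymbol m_u^{n+1}=(1-\theta_u)\boldsymbol m_u-\theta_u\boldsymbol\xi_u$. The error $\boldsymbol\xi_u$ is centered and independent of $\theta_u$. By (3) and $s^2\ge V$,

$$\mathbb E_n\|\boldsymbol\xi_u\|^2\le\tfrac12\big(\|\boldsymbol g_u\|^2+\|\boldsymbol m_u\|^2\big).$$

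Since $\mathbb E\theta_u^2\le\pi_u$ and $\mathbb E(1-\theta_u)^2\le1-\pi_u$,

$$\mathcal D\Big(\frac2{\pi_u}\|\boldsymbol m_u\|^2\Big)\le\|\boldsymbol g_u\|^2-\|\boldsymbol m_u\|^2\le L^2\|\hat{\boldsymbol w}\|^2-\|\boldsymbol m_u\|^2+R. \tag{E.2}$$

Let $\Psi=\tilde\Phi+(4\eta^2/L)\sum_u\|\boldsymbol m_u\|^2/\pi_u$. Combine (E.1) and (E.2) with $2\|\boldsymbol m_u\|\|\hat{\boldsymbol w}\|\le\|\boldsymbol m_u\|^2/L+L\|\hat{\boldsymbol w}\|^2$ to obtain

$$\mathcal D\Psi\le-\eta\big(2-\eta\lambda\chi-3\eta UL\big)\|\hat{\boldsymbol w}\|^2-\frac{\eta^2}L\sum_u\|\boldsymbol m_u\|^2+R .$$

Both coefficients are negative. By (2), $\mathbb E\Psi^{n+1}\le(1-c)\,\mathbb E\Psi^n+C$ for some $c\in(0,1)$. Hence $\tilde{\boldsymbol w}^n$ and all $\boldsymbol m_u^n$ have bounded second moments, and so does $\boldsymbol w^n$. ∎
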